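\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\half}{\tfrac12}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\thr}{thr}
\DeclareMathOperator*{\argmin}{argmin}

\title{Reflection methods beyond submodularity:\\ a dichotomy for multi-label regularization paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The whole regularization path of a sum of submodular functions can be read from one best approximation problem. Jegelka, Bach and Sra asked for an extension of this relationship to multiple labels. We determine when it holds. Fix a finite set of labels with distinct prices, and any family of real-valued cost functions that includes the price. Regularize by a weighted sum of prices. There are exactly two cases. If the cost functions satisfy an uncrossing inequality, then for every decomposition of every energy, thresholding the solution of one Euclidean best approximation problem gives the entire path. Reflections solve this problem without a step size, with a pseudo-polynomial iteration bound for integer data. With suitable prices, this covers $k$-submodular and tree-submodular functions and submodular functions on arbitrary finite lattices. Otherwise, energies of size $N$ can have $2^{\Omega(\sqrt N)}$ breakpoints, searching the path is NP-hard (for finite rational families), and no continuous representation with a bounded number of coordinates per variable encodes the path variable by variable.
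\end{abstract}

\section{Introduction}

Submodularity provides more than an exact convex relaxation. Let $F$ be a submodular set function with Lov\'asz extension $f$, and let $x^*$ minimize
\begin{equation}\label{eq:classical}
f(x)+\half\|x\|^2 .
\end{equation}
Then for every $t$, the level set $\{i \mid x^*_i>t\}$ minimizes $F(S)+t|S|$ \cite{fujishige80,hochbaum01,chambolle09}. The quadratic term introduces no error, and one strongly convex problem answers a continuum of discrete ones.

Jegelka, Bach and Sra \cite{jbs13} turned this fact into a method for sums $F=\sum_jF_j$. The dual of \eqref{eq:classical} asks for the closest points of two polyhedra, and reflections \cite{bcl04} find them by projecting onto the base polytopes of the summands. Their paper ends by calling for a generalization of the underlying relationship beyond submodular functions, so that the method could handle multiple labels.

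Some extensions are known. Energies that are submodular on ordered labels reduce to set functions \cite{ishikawa03,bach19}. There is a parametric theory for bisubmodular functions \cite{fujishige17}, and a link between parametric flows and the $k$-submodular relaxation of the Potts model \cite{gridchyn13}. For other energies, reflections have been used inside binary move-making steps \cite{kumar15}. The complexity of a \emph{single} minimization is completely classified: a finite family of rational-valued cost functions is either NP-hard or solved by the basic linear programming relaxation \cite{ktz15,tz16}. That classification does not say when a quadratic term is harmless or when the path is short. Paths can be exponentially long even for minimum cuts, if the parameter enters with both signs \cite{carstensen83}.

We show that one property decides these questions for every family of real-valued cost functions: \emph{every energy has a minimizer that is cheapest in all coordinates at once}. Suppose that the labels have distinct prices. When the property holds, it forces an inequality that generalizes submodularity, and the convex theory follows. When it fails, a single counterexample can be turned into logic gates, and the path can simulate any circuit.

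Our contributions are the following.
(1) We characterize the property by an inequality on the individual cost functions, which can be tested by linear programming for a finite family (Lemma~\ref{lem:rule}).
(2) Under this inequality and for distinct prices, we prove that one best approximation problem gives the whole path, for any decomposition (Theorem~\ref{thm:prox}), and we bound the number of reflections (Proposition~\ref{prop:rate}).
(3) For every other family we rule out short paths and continuous local representations, and for finite rational families we prove NP-hardness (Theorem~\ref{thm:hard}).
Theorem~\ref{thm:main} collects the resulting equivalences. To our knowledge, this is the first such classification of regularization paths.

\section{Energies and their regularization paths}\label{sec:setting}

We use the setting of valued constraint satisfaction \cite{ccj06,tz16}.

\paragraph{Energies and prices.}
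Let $D$ be a finite set of labels. A \emph{price} is a function $\rho$ on $D$ with values $0=d_0<d_1<\dots<d_K$, where $K\ge1$. The prices are \emph{distinct} if $\rho$ is injective. For a labeling $z\in D^n$ we write $\rho(z)=(\rho(z_i))_{i\le n}$.

Throughout, $\Gamma$ is a family of cost functions $\phi:D^q\to\R$, of any arities, with $\rho\in\Gamma$. An \emph{energy} is a finite nonnegative combination of terms $\phi(z_{i_1},\dots,z_{i_q})$ with $\phi\in\Gamma$. Indices may repeat, and additive constants are ignored. The \emph{size} of an energy is its number of variables plus its number of terms.

\paragraph{Regularization paths.}
Given an energy $F$ and weights $w_i>0$, the \emph{path} is the family of problems
\begin{equation}\label{eq:path}
\min_{z\in D^n}\ F(z)+t\,w^\top\rho(z),\qquad t\ge0 .
\end{equation}
A \emph{breakpoint} is a value $t>0$ at which the set of minimizers is not locally constant. For $D=\{0,1\}$, $\rho(a)=a$ and unit weights, the objective is $F(S)+t|S|$.

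A minimizer $z$ of an energy is \emph{least} if $\rho(z)\le\rho(z')$ coordinatewise for every minimizer $z'$. We call $\Gamma$ \emph{monotone} if every energy has a least minimizer. For distinct prices, a least minimizer is unique. The following lemma is the analogue of the nesting of parametric minimum cuts \cite{topkis78,ggt89}. The proofs of all lemmas are in the appendices.

\begin{lemma}\label{lem:nested}
Let $\Gamma$ be monotone and let $F$ be an energy. For $\tau\in\R^n_+$, let $V(\tau)$ be the minimum of $F(z)+\tau^\top\rho(z)$, and let $p(\tau)$ be the price vector of a least minimizer. For all $\tau,e\in\R^n_+$, the map $s\mapsto p(\tau+se)$ is a nonincreasing, right-continuous step function on $[0,\infty)$, and
\begin{equation}\label{eq:envelope}
V(\tau+e)-V(\tau)=\int_0^1 e^\top p(\tau+se)\,ds .
\end{equation}
Every path has at most $nK$ breakpoints.
\end{lemma}

\paragraph{Uncrossing.}
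An \emph{uncrossing rule} for $\Gamma$ is a pair of random maps $g,h:D^2\to D$, applied to tuples coordinatewise, such that
\begin{align}
\E\,\phi(g(z,z'))+\E\,\phi(h(z,z'))&\le\phi(z)+\phi(z') &&\text{for all }\phi\in\Gamma\text{ and all }z,z',\label{eq:uncross}\\
\E\,\rho(g(a,b))&\le\min\{\rho(a),\rho(b)\} &&\text{for all }a,b\in D.\label{eq:below}
\end{align}
Inequality \eqref{eq:uncross} passes from $\Gamma$ to all energies. It says that the equal mixture of $g$ and $h$ is a fractional polymorphism \cite{ccj06}. Inequality \eqref{eq:below} asks that one half of this mixture act like an intersection. Submodularity is the case $g=\min$, $h=\max$.

\begin{lemma}\label{lem:rule}
The family $\Gamma$ is monotone if and only if it has an uncrossing rule.
\end{lemma}

For finite $\Gamma$, conditions \eqref{eq:uncross} and \eqref{eq:below} are a finite linear system in the distributions of $g$ and $h$.

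\section{Decomposition of multi-label energies}\label{sec:dec}

In this section and the next, the prices are distinct. We write $0$ for the label of price zero and for the labeling that uses only this label. Let $F=\sum_{j=1}^rF_j$, where each $F_j$ is an energy on $D^n$, normalized by $F_j(0)=0$. We begin with examples.

\medskip\noindent\textbf{Semilattices.}
Let $(D,\preceq)$ be a meet-semilattice and $g=\wedge$. Let $h$ be any random map such that $a,b\preceq c$ implies $h(a,b)\preceq c$. Each indicator $1[a\not\preceq c]$, as a function of $a$, satisfies \eqref{eq:uncross} and \eqref{eq:below}. So does $\rho(a)=\sum_c\gamma_c1[a\not\preceq c]$ for $\gamma_c>0$, and this price is injective when the $\gamma_c$ are distinct powers of two. Hence the family of all functions satisfying \eqref{eq:uncross} is monotone. With $h=\vee$ we obtain the submodular functions on powers of any finite lattice, distributive or not.

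\medskip\noindent\textbf{Partial labelings and trees.}
The $k$-submodular functions \cite{hk12} are the case of a star with center $0$, where $h$ is the join if it exists and $0$ otherwise. Here any distinct positive prices on the leaves will do. The construction also includes weakly and strongly tree-submodular functions \cite{kolmogorov11} and, with a random $h$, skew bisubmodular functions \cite{hkp14}.

\medskip\noindent\textbf{A tractable family that is not monotone.}
Let $D=\{0,\frac12,1,\frac32,2\}$, with cost functions $|a+b-1|$, $|a+b-2|$ and $\rho(a)=a$. Every energy is minimized by a linear program on $[0,2]^n$ with half-integral vertices. Yet no choice of distinct prices makes this family monotone. A least minimizer of a symmetric function of two variables must lie on the diagonal. The first function therefore requires $\rho(\frac12)<\rho(1)$, and the second requires $\rho(1)<\rho(\frac12)$.

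\subsection{Dual decomposition of the discrete problem}

The basic relaxation is tight for monotone families, and it stays tight after adding concave nondecreasing functions of the prices. Results of this type are known for symmetric fractional polymorphisms \cite{ktz15}; condition \eqref{eq:below} allows a short direct proof.

\begin{lemma}\label{lem:dual}
Let $\Gamma$ be monotone with distinct prices. Let $U_i=c_i\circ\rho$, where each $c_i$ is concave and nondecreasing on $[0,\infty)$. Then there are functions $u_{ji}:D\to\R$ with $\sum_ju_{ji}=-U_i$ for all $i$, and
\[
\sum_{j=1}^r\min_z\Big[F_j(z)-\sum_iu_{ji}(z_i)\Big]=\min_z\Big[F(z)+\sum_iU_i(z_i)\Big].
\]
\end{lemma}

\subsection{The proximal problem and its dual}

As in \cite{ishikawa03}, we encode a labeling by $\chi(z)\in\{0,1\}^{n\times K}$, where $\chi(z)_{ik}=1[\rho(z_i)\ge d_k]$. The energy need not be submodular in this encoding. On $\R^{n\times K}$ we use the inner product
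\[
\ip{x}{y}=\sum_{i,k}\omega_{ik}x_{ik}y_{ik},\qquad \omega_{ik}=w_i(d_k-d_{k-1}),
\]
so that $\ip{\chi(z)}{\chi(z')}=\sum_iw_i\min\{\rho(z_i),\rho(z'_i)\}$. The roles of the base polytope and the Lov\'asz extension are played by
\[
P(F_j)=\{y \mid \ip{y}{\chi(z)}\le F_j(z)\ \text{ for all }z\in D^n\},\qquad f_j(x)=\sup_{y\in P(F_j)}\ip{y}{x}.
\]
The polyhedron $P(F_j)$ is nonempty, since it contains every sufficiently negative constant vector. The \emph{proximal problem} is
\begin{equation}\label{eq:prox}
\min_x\ \sum\nolimits_{j=1}^rf_j(x)+\half\|x\|^2 .
\end{equation}
By Moreau's decomposition, its solution $x^*$ is the negative of the minimum-norm point of $\sum_jP(F_j)$. Thus $x^*=-\sum_jy_j$ for any solution of the best approximation problem
\begin{equation}\label{eq:best}
\min\ \|y-\lambda\|\quad\text{s.t.}\quad \lambda\in\Ac=\Big\{\lambda \Bigm| \sum\nolimits_j\lambda_j=0\Big\},\quad y\in\Bc=\prod\nolimits_jP(F_j).
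\end{equation}
This has the same form as the problem in \cite{jbs13}. Let $\thr_t(x)$ be the labeling that gives variable $i$ the price $d_k$, where $k$ is the largest index with $x_{ik}>t$, or $k=0$ if there is none.

\begin{theorem}\label{thm:prox}
Let $\Gamma$ be monotone with distinct prices. For every decomposition $F=\sum_jF_j$ into energies, all weights $w>0$ and all $t\ge0$, the labeling $\thr_t(x^*)$ is the least minimizer of \eqref{eq:path}. In particular, $\thr_0(x^*)$ minimizes $F$.
\end{theorem}

The proof is in Appendix~\ref{app:prox}.

\section{Algorithms}\label{sec:alg}

Separation over $P(F_j)$ amounts to minimizing $F_j$ plus arbitrary unary terms, which is easy when $F_j$ has small support or is a pairwise energy on a forest. In the first case $P(F_j)$ has a short description: only labelings that vanish outside the support, or that have a single nonzero entry, are needed. If $\Gamma$ is finite and rational and each term is its own summand, then \eqref{eq:best} is a convex quadratic program of polynomial size. It can be solved exactly in polynomial time \cite{ktk79}.

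The reflection method of \cite{bcl04,jbs13} applies to \eqref{eq:best} without change. With $R_{\Ac}=2\Pi_{\Ac}-I$ and $R_{\Bc}=2\Pi_{\Bc}-I$, where $\Pi$ denotes projection, let
\begin{equation}\label{eq:dr}
\xi^0=0,\qquad \xi^{m+1}=\half(I+R_{\Ac}R_{\Bc})\,\xi^m,\qquad x^m=\frac1m\sum\nolimits_j\xi_j^{m+1}.
\end{equation}
Each step uses one projection onto each $P(F_j)$, and these can run in parallel. Let $M_j$ be the largest change of $F_j$ when one label changes, let $M=\sum_jM_j$, and let $\omega_{\min}=\min\omega_{ik}$.

\begin{proposition}\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:prox}, for all $m\ge1$,
\[
\max_{i,k}|x^m_{ik}-x^*_{ik}|\le\frac{6M\sqrt{nKr}}{\omega_{\min}\,m}.
\]
If $F$, $\rho$ and $w$ are integer-valued, $L=d_K\sum_iw_i$ and $m>12ML\sqrt{nKr}$, then $\thr_{1/(2L)}(x^m)$ is the least minimizer of $F$.
\end{proposition}

The $O(1/m)$ convergence of normalized iterates is standard \cite{pazy71,park23}. What Appendix~\ref{app:rate} adds is a bound on a dual solution, which is needed because the $P(F_j)$ are unbounded.

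\section{Lower bounds}\label{sec:lower}

Failure of \eqref{eq:prox} would not by itself exclude another relaxation, regularizer or rounding rule. We therefore consider a much weaker requirement.

Fix a list of terms, and let $F_c$ be the energy with coefficient vector $c\ge0$. We say that $\Gamma$ has \emph{local codes of dimension $m$} if, for every list and every variable $i$, there are a continuous map $c\mapsto X(c)\in\R^m$ and a function $\mathrm{dec}$ with the following property. For all $c$ and $t\ge0$, the value $\mathrm{dec}(X(c),t)$ is the price of variable $i$ in some minimizer of \eqref{eq:path} for $F_c$ with unit weights. Both maps may depend on the list and on $i$. They need not be computable, and $\mathrm{dec}$ may be discontinuous.

We also consider the \emph{path search problem}. Its input is an energy, weights, a bound $T$, a variable $i$ and a price $d$, with numbers in binary. It asks whether, for some integer $t\in[0,T]$, the smallest price of $i$ among the minimizers of \eqref{eq:path} equals $d$. For finite rational monotone families with distinct prices, the answer can be read from $x^*$ in polynomial time.

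\begin{theorem}\label{thm:hard}
Let $\Gamma$ be any family that is not monotone. The prices need not be distinct.
\begin{enumerate}
\item[(a)] For every $q$, some energy of size $O(q^2)$ has a path, with positive integer weights, that has at least $2^q-1$ breakpoints.
\item[(b)] If $\Gamma$ is finite and rational-valued, the path search problem is NP-hard.
\item[(c)] The family $\Gamma$ has no local codes of any finite dimension.
\end{enumerate}
\end{theorem}

Part (a) extends the phenomenon found by Carstensen \cite{carstensen83} to all non-monotone families. Deriving hardness from a counter, as in (b), is an idea also used in \cite{disser19}. The main step in Appendix~\ref{app:hard} is to obtain gates from a family about which nothing is known except one failure of monotonicity.

We can now state the full characterization.

\begin{theorem}\label{thm:main}
For a family $\Gamma\ni\rho$ with distinct prices, the following are equivalent.
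\begin{enumerate}
\item[(i)] Every energy has a least minimizer.
\item[(ii)] There is an uncrossing rule.
\item[(iii)] For all energies, decompositions and weights, $\thr_t(x^*)$ solves \eqref{eq:path} for all $t\ge0$.
\item[(iv)] For all energies $F$, with $r=1$ and unit weights, $\thr_0(x^*)$ minimizes $F$.
\item[(v)] There are local codes of some finite dimension.
\item[(vi)] The number of breakpoints of every path is at most a fixed polynomial in the size of the energy.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:rule} gives (i)$\Leftrightarrow$(ii). Lemma~\ref{lem:nested} and Theorem~\ref{thm:hard}(a) give (i)$\Leftrightarrow$(vi). Theorem~\ref{thm:prox} gives (i)$\Rightarrow$(iii), which implies (iv). Theorem~\ref{thm:hard}(c) gives (v)$\Rightarrow$(i).

For the remaining implications, take $r=1$ and unit weights. Then $x^*$ is continuous in $F$. Indeed, if two normalized energies differ by at most $\varepsilon$, subtracting $\varepsilon/d_1$ from every coordinate maps each of their polyhedra into the other. If two closed convex sets are at Hausdorff distance $\eta$, the optimality conditions of their minimum-norm points give $\|y-y'\|^2\le\eta(\|y\|+\|y'\|)$.

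So under (iii), the $i$-th row of $x^*$ is a local code of dimension $K$, which proves (v).

Finally, assume (iv), and let $p_i$ be the smallest price of $i$ among the minimizers of $F$. For small $\varepsilon>0$, every minimizer of $F+\varepsilon\rho(z_i)$ gives $i$ the price $p_i$. By (iv), the proximal solution for this energy has $x_{ik}\le0$ whenever $d_k>p_i$. By continuity, so does the solution for $F$. Hence the minimizer $\thr_0(x^*)$ of $F$ has price at most $p_i$ at every $i$, and it is least.
\end{proof}

\section{Conclusion}

For real-valued cost functions and distinct prices, the thresholding principle behind reflection methods extends exactly to the families with an uncrossing rule. They include the semilattice-based forms of multi-label submodularity of Section~\ref{sec:dec}, but not every tractable family.

Three questions remain. Our iteration bound is pseudo-polynomial, and we do not know a linear rate with polynomial constants like the one for alternating projections on base polytopes \cite{nishihara14}. The lower bounds concern paths and thresholding, so they do not exclude other regularized schemes for finding a single minimizer. Cost functions with infinite values are not covered.

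\appendix

\section{Proofs of the lemmas}

\subsection{Proof of Lemma~\ref{lem:nested}}

The function $s\mapsto V(\tau+se)$ is the minimum of finitely many affine functions. The set $\mathcal M(s)$ of minimizers is therefore constant between its finitely many kinks, and $\mathcal M(s')\subseteq\mathcal M(s)$ for $s'$ near $s$. This inclusion gives $p(\tau+s'e)\ge p(\tau+se)$.

For $s'$ slightly larger than $s$, the set $\mathcal M(s')$ consists of the members of $\mathcal M(s)$ with smallest slope $e^\top\rho(z)$. Since $e\ge0$, these include the least minimizers. So $p$ is constant just to the right of $s$, and the right derivative of $V$ is $e^\top p(\tau+se)$. This proves monotonicity, right-continuity and \eqref{eq:envelope}.

A breakpoint is a kink of $t\mapsto V(tw)$, so some coordinate of $p(tw)$ drops there. Each coordinate drops at most $K$ times. \qed

\subsection{Proof of Lemma~\ref{lem:rule}}

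Suppose that $(g,h)$ is an uncrossing rule. Let $z$ be a minimizer of $F$ with smallest total price, and let $z'$ be any minimizer. By \eqref{eq:uncross}, $g(z,z')$ is almost surely a minimizer. With \eqref{eq:below},
\[
\sum_i\rho(z_i)\le\E\sum_i\rho(g(z_i,z'_i))\le\sum_i\min\{\rho(z_i),\rho(z'_i)\}.
\]
Hence $\rho(z)\le\rho(z')$.

Conversely, let $\Gamma$ be monotone. For any energy and $\tau',\tau''\ge0$, Lemma~\ref{lem:nested} gives $p(\tau'+s\tau'')\le p(s\tau'')$. By \eqref{eq:envelope},
\begin{equation}\label{eq:Vsub}
V(\tau'+\tau'')+V(0)\le V(\tau')+V(\tau'').
\end{equation}
We now use the duality argument of \cite{ccj06}. Suppose that there is no rule. The distributions of $g$ and $h$ range over a compact convex set, so finitely many of the inequalities \eqref{eq:uncross}, \eqref{eq:below} are already infeasible. By Farkas' lemma, some nonnegative combination of them fails for every pair of distributions, and in particular for all deterministic $g,h$.

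Regard a map $D^2\to D$ as a labeling of the variable set $D^2$, and let $\pi(a,b)=a$ and $\pi'(a,b)=b$. The multiplier of \eqref{eq:uncross} for $(\phi,z,z')$ defines a term $\phi$ on the variables $(z_1,z'_1),\dots,(z_q,z'_q)$. Let $F$ be the sum of these terms, and let $\tau$ be the vector of multipliers of \eqref{eq:below}. Write $\tau=\tau'+\tau''$, where $\tau'$ is supported on the pairs with $\rho(a)\le\rho(b)$ and $\tau''$ on the others. Then for all $g,h$,
\[
F(g)+\tau^\top\rho(g)+F(h)>\big[F(\pi)+\tau'^\top\rho(\pi)\big]+\big[F(\pi')+\tau''^\top\rho(\pi')\big]\ge V(\tau')+V(\tau'').
\]
Minimizing over $g$ and $h$ contradicts \eqref{eq:Vsub}. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

Let $(g,h)$ be an uncrossing rule. We first check that $U_i$ satisfies \eqref{eq:uncross}. Let $\rho(a)\le\rho(b)$, $\alpha=\E\rho(g(a,b))$ and $\beta=\E\rho(h(a,b))$. Then $\alpha\le\rho(a)$, and $\alpha+\beta\le\rho(a)+\rho(b)$ because $\rho\in\Gamma$. By Jensen's inequality, monotonicity and concavity,
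\[
\E U_i(g(a,b))+\E U_i(h(a,b))\le c_i(\alpha)+c_i\big(\rho(a)+\rho(b)-\alpha\big)\le U_i(a)+U_i(b).
\]

Now minimize $\sum_j\E_{\mu_j}F_j+\sum_i\E_{\nu_i}U_i$ over distributions $\mu_j$ on $D^n$ that have common marginals $\nu_i$. Among the optimal solutions, choose one that minimizes $\sum_i\E_{\nu_i}\rho$.

Let $\mu^g_j$ be the law of $g(z,z')$, where $g$ and $z,z'\sim\mu_j$ are independent, and define $\mu^h_j$ likewise. Their marginals do not depend on $j$, so $\mu^g$ and $\mu^h$ are feasible. By \eqref{eq:uncross}, their values sum to at most twice the optimum, so both are optimal. By \eqref{eq:below}, $\mu^g$ has strictly smaller total expected price unless $\rho$ is constant on the support of every $\nu_i$. Since the prices are distinct, every $\nu_i$ is a point mass.

The value of the linear program is therefore $\min_z[F(z)+\sum_iU_i(z_i)]$. The lemma is strong duality for this program, with $u_{ji}$ the multiplier of the constraint that the $i$-th marginal of $\mu_j$ equals $\nu_i$. \qed

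\section{Proof of Theorem~\ref{thm:prox}}\label{app:prox}

Let $z(t)$ be the least minimizer of \eqref{eq:path}, with price vector $p(tw)$. It is $0$ for large $t$. Define
\[
\bar x=\int_0^\infty\chi(z(t))\,dt,\qquad U_i(a)=w_i\int_0^\infty\min\{\rho(a),p_i(tw)\}\,dt .
\]
Then $U(z):=\sum_iU_i(z_i)=\ip{\bar x}{\chi(z)}$, and $U_i$ is a concave nondecreasing function of the price. By Lemma~\ref{lem:nested}, $\{t\ge0\mid p_i(tw)\ge d_k\}=[0,\bar x_{ik})$. Hence $\thr_t(\bar x)=z(t)$, and it suffices to prove $\bar x=x^*$.

\emph{Step 1: $F+U$ vanishes on the path.} By monotonicity and \eqref{eq:envelope},
\begin{equation}\label{eq:onpath}
F(z(t))+U(z(t))=F(z(t))+t\,w^\top p(tw)+\int_t^\infty w^\top p(sw)\,ds=V(tw)-V(tw)=0 .
\end{equation}

\emph{Step 2: $F+U\ge0$ everywhere.} Fix $z$, and let $\tau_i$ be the length of the interval $\{t\ge0\mid p_i(tw)>\rho(z_i)\}$. Put $\gamma_i(t)=w_i\max\{\tau_i,t\}$ and $J=\sum_iw_i\int_{\tau_i}^\infty p_i(tw)\,dt$. Then
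\[
F(z)+U(z)=F(z)+\gamma(0)^\top\rho(z)+J\ge V(\gamma(0))+J .
\]
The curve $\gamma$ is piecewise linear and nondecreasing, $\gamma(t)\ge tw$, and $V(\gamma(t))=0$ for large $t$. Lemma~\ref{lem:nested} therefore gives
\[
-V(\gamma(0))=\sum_iw_i\int_{\tau_i}^\infty p_i(\gamma(t))\,dt\le J,
\]
which proves the claim.

\emph{Step 3: $-\bar x\in\sum_jP(F_j)$.} Take the functions $u_{ji}$ of Lemma~\ref{lem:dual}. As $U_i(0)=0$, we may shift them by constants so that $u_{ji}(0)=0$, without changing either conclusion of that lemma. Each of the $r$ minima there is then at most $0$, and by Steps 1 and 2 they sum to $0$. Hence
\begin{equation}\label{eq:feas}
\sum\nolimits_iu_{ji}(z_i)\le F_j(z)\qquad\text{for all }j\text{ and }z .
\end{equation}
Let $a_k$ be the label of price $d_k$, and set
\begin{equation}\label{eq:y}
(y_j)_{ik}=\big(u_{ji}(a_k)-u_{ji}(a_{k-1})\big)/\omega_{ik}.
\end{equation}
Then $\ip{y_j}{\chi(z)}=\sum_iu_{ji}(z_i)$. So $y_j\in P(F_j)$ and $\sum_jy_j=-\bar x$.

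\emph{Step 4: optimality.} For any $y\in\sum_jP(F_j)$, equation \eqref{eq:onpath} gives
\[
\ip{y}{\bar x}\le\int_0^\infty F(z(t))\,dt=-\int_0^\infty\ip{\bar x}{\chi(z(t))}\,dt=-\|\bar x\|^2 .
\]
By the Cauchy--Schwarz inequality, $\|y\|\ge\|\bar x\|$. Thus $-\bar x$ is the minimum-norm point. \qed

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

\emph{A bounded dual solution.} We keep the notation of Appendix~\ref{app:prox}. The function $U_i$ is largest at the label $z_i(0)$. Since $z(0)$ minimizes $F+U$, replacing this label by $0$ shows that $U_i\le M$.

For each $j$, increase the values $u_{ji}(a)$ with $a\ne0$ until they are maximal subject to \eqref{eq:feas}. Labelings with one nonzero entry show that $u_{ji}(a)\le M_j$. By maximality, \eqref{eq:feas} is tight for some $z$ with $z_i=a$. Comparing with \eqref{eq:feas} for the same labeling with $z_i$ set to $0$ gives $u_{ji}(a)\ge-M_j$.

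The excess $U_i+\sum_ju_{ji}$ now lies in $[0,2M]$. Subtract it from $u_{1i}$. This preserves \eqref{eq:feas}, restores $\sum_ju_{ji}=-U_i$, and leaves $\sum_j|u_{ji}(a)|\le3M$. So \eqref{eq:y} defines a point $y^*\in\Bc$ with $\sum_jy^*_j=-x^*$ and $\|y^*\|\le6M\sqrt{nK/\omega_{\min}}$.

\emph{Convergence.} Let $v=(x^*/r,\dots,x^*/r)$. By optimality, $x^*$ is an outer normal of each $P(F_j)$ at $y_j^*$, so $\Pi_{\Bc}(y^*+mv)=y^*$. The map $\Pi_{\Ac}$ subtracts the mean of the blocks. It follows that one step of \eqref{eq:dr} sends $y^*+mv$ to $y^*+(m+1)v$. The step is nonexpansive, so
\[
\|\xi^{m+1}-y^*-(m+1)v\|\le\|y^*\| .
\]
Summing the blocks gives $\|x^m-x^*\|\le\sqrt r\,\|y^*\|/m$. The stated bound follows from $|x_{ik}|\le\|x\|/\sqrt{\omega_{\min}}$.

For integer data, $\omega_{\min}\ge1$. Each positive entry of $x^*$ is a breakpoint, hence a fraction with denominator at most $L$. An error below $1/(2L)$ therefore separates the zero entries from the positive ones. \qed

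\section{Circuits in a regularization path}\label{app:hard}

In this appendix $\Gamma$ is not monotone. Constants may depend on $\Gamma$.

\subsection{Switches}

Let $S(a,b,v)$ be an energy with two distinct distinguished variables $a,b$ and auxiliary variables $v$. Let $Z$ be the set of pairs $\zeta=(a,b)$ that occur in its minimizers. We call $S$ a \emph{switch} if the points $(\rho(a),\rho(b))$, for $(a,b)\in Z$, lie on a line of negative slope and are not all equal.

Switches exist. Take an energy $F$ with no least minimizer. The polyhedron
\[
\mathrm{conv}\{\rho(z)\mid z\in\argmin F\}+\R^n_+
\]
has at least two vertices, so it has a bounded edge. This edge is the set of minimizers of a linear function $c$, and boundedness forces $c>0$. For small $\varepsilon>0$, the minimizers of $F+\varepsilon c^\top\rho(z)$ are the minimizers of $F$ whose price vector lies on the edge. The direction of the edge is orthogonal to $c$, so it has a positive and a negative coordinate. These two coordinates serve as $a$ and $b$.

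Fix a switch with $|Z|$ \emph{as small as possible}, and normalize $\min S=0$. Define the \emph{state} $s:Z\to[0,1]$ by
\[
\rho(a)=\mathrm{const}+\kappa\,s(\zeta),\qquad\rho(b)=\mathrm{const}-\kappa'\,s(\zeta),
\]
where $\kappa,\kappa'>0$ and both $0$ and $1$ are attained. Let $Z_0$ and $Z_1$ be the sets of pairs with these two states. For any real $\lambda$, the energy
\[
L_\lambda(\zeta)=\frac{\max\{\lambda,0\}}{\kappa}\,\rho(a)+\frac{\max\{-\lambda,0\}}{\kappa'}\,\rho(b)
\]
equals $\lambda s(\zeta)$ plus a constant on $Z$. Thus nonnegative multiples of the price can push the state in either direction.

To couple two pairs $\zeta=(a,b)$ and $\zeta'=(a',b')$, we use the energy
\[
\tilde C(\zeta,\zeta')=S(a,b',v)+S(a',b,v')
\]
with fresh auxiliary variables. Let $C(\zeta,\zeta')$ be its minimum over these variables. On $Z\times Z$, the function $C$ is symmetric, nonnegative and zero on the diagonal. It is positive when the states differ, because $(\rho(a),\rho(b'))$ is then off the line. Scale $S$ so that the minimum of $C$ over $Z_0\times Z_1$ is $1$, and let $(\zeta^0,\zeta^1)$ attain it.

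\begin{lemma}\label{lem:edge}
For all $\zeta\in Z$ and $\zeta'\in Z_0\cup Z_1$ we have $C(\zeta,\zeta')\ge|s(\zeta)-s(\zeta')|$. Equality holds if $\zeta,\zeta'\in\{\zeta^0,\zeta^1\}$.
\end{lemma}

\begin{proof}
Let $u(\zeta)=\min_{\zeta'\in Z_0}C(\zeta,\zeta')$. The concave piecewise linear function $\lambda\mapsto\min_Z(u+\lambda s)$ has slopes $1$ and $0$ at its two ends. So for some $\lambda$, the set $Z'=\argmin_Z(u+\lambda s)$ contains two different states. Consider the energy
\[
A^2\big[S(\zeta,v)+S(\zeta',v')\big]+A\,L_1(\zeta')+\tilde C(\zeta,\zeta')+L_\lambda(\zeta).
\]
For large $A$, its minimizers have $\zeta\in Z$ and $\zeta'\in Z_0$, and the pairs $\zeta$ that occur in them are exactly those of $Z'$. This energy is a switch, so $Z'=Z$ by minimality. Hence $u$ is an affine function of $s$ on $Z$. Since $u(\zeta^0)=0$ and $u(\zeta^1)=1$, we get $u=s$. The case $\zeta'\in Z_1$ is the same with $L_{-1}$ in place of $L_1$. The equality cases hold by the choice of $\zeta^0,\zeta^1$.
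\end{proof}

If $\Gamma$ is rational-valued, we may take $S$ with rational coefficients. Indeed, prescribing the set of minimizers imposes rational linear equations and strict inequalities on the coefficients.

\subsection{Simulating a circuit}

A \emph{circuit} consists of gates $l=1,\dots,G$. At time $t$, gate $l$ has the \emph{field} and the \emph{value}
\[
H_l(t)=\alpha_lt+\beta_l+\sum\nolimits_{l'<l}J_{ll'}\,\sigma_{l'}(t),\qquad\sigma_l(t)=1[H_l(t)>0].
\]
Here $\alpha_l\in\{-1,0,1\}$, $\beta_l\in\R$ and $J_{ll'}\ge0$. A \emph{wire} is a nonzero $J_{ll'}$. A time $t$ is \emph{clear} if $|H_l(t)|\ge\frac14$ for all $l$.

\begin{lemma}\label{lem:circuit}
Let a circuit with $G$ gates and $W$ wires and a bound $T$ be given. There are positive integer weights and an energy of size $O(G+W)$, with a pair of variables $\zeta_l$ for each gate, such that the following holds. At every clear time $t\in[0,T]$, every minimizer of \eqref{eq:path} has $\zeta_l\in Z$ and $s(\zeta_l)=\sigma_l(t)$ for all $l$.

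Without the bound on the size, all weights can be taken to be $1$. If $\beta$ ranges over a bounded set, the terms and weights can be kept fixed, with coefficients that are continuous in $\beta$.
\end{lemma}

\begin{proof}
Put $\lambda_l=-\beta_l-\frac12\sum_{l'}J_{ll'}$ and
\[
E_l=\half\sum\nolimits_{l'<l}J_{ll'}\,\tilde C(\zeta_l,\zeta_{l'})+L_{\lambda_l}(\zeta_l)+t\,L_{-\alpha_l}(\zeta_l).
\]
For an integer $A\ge1$, consider the objective
\begin{equation}\label{eq:circuit}
A^{G+1}\sum_lS(\zeta_l,v_l)+\sum_lA^{G+1-l}E_l+t\sum_i\theta_i\rho(z_i).
\end{equation}
The last sum runs over all variables, and $\theta_i\in[1,2)$ is chosen to make the total coefficient of $t\rho(z_i)$ an integer. This objective has the form \eqref{eq:path}.

Let $\delta>0$ be at most the smallest positive value of $S$, and at most a quarter of the smallest difference between distinct states. Call the maximum minus the minimum of a function, over all labelings, its oscillation. Let $\Lambda$ bound the sum of the oscillations of $E_1,\dots,E_G$ and of the last sum in \eqref{eq:circuit}, for all $t\in[0,T]$ and all $\theta_i\in[1,2)$. Choose $A>\Lambda/\delta$.

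Fix a clear time. The \emph{ideal} labeling sets $\zeta_l=\zeta^{\sigma_l}$, with auxiliary variables that minimize their copies of $S$. If a labeling has $S(\zeta_l,v_l)>0$ for some $l$, its cost exceeds the ideal cost by at least $A^{G+1}\delta-A^G\Lambda>0$. So a minimizer has all $\zeta_l\in Z$.

Suppose that $s(\zeta_{l'})=\sigma_{l'}$ for all $l'<l$. For $\sigma\in\{0,1\}$ we have $|s-\sigma|=\sigma+(1-2\sigma)s$. Lemma~\ref{lem:edge} then gives
\[
E_l\ge e_l(t)-s(\zeta_l)H_l(t),
\]
where $e_l(t)$ does not depend on the labeling, and the ideal labeling attains equality. Let $l$ be the first gate with $s(\zeta_l)\ne\sigma_l$, if there is one. The earlier gates cost at least their ideal amounts. Gate $l$ costs at least $A^{G+1-l}\delta$ more than its ideal amount. All later terms together save at most $A^{G-l}\Lambda$. Such a labeling is not a minimizer, which proves the first claim.

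For unit weights, note that only the variables of the pairs $\zeta_l=(a,b)$ can have weight above $1$. If $a$ has weight $w_a$, add $w_a-1$ new variables $a'$, each with a term $B\,S(a',b,v_l)$. Treat $b$ in the same way, add $B\,S(a,b,v_l)$, and give every variable weight $1$. For large $B$ and $t\in[0,T]$, all these terms vanish at every minimizer. Each new variable then has the same price as its original, because the price of $a$ and the price of $b$ determine each other on $Z$. Conversely, copying the original labels makes the terms vanish whenever $S(a,b,v_l)=0$. So the minimizers restrict to minimizers of \eqref{eq:circuit}.

Finally, $\beta$ enters only through the $L_{\lambda_l}$, whose coefficients are continuous, and $A$ and $B$ can be chosen uniformly for bounded $\beta$.
\end{proof}

For rational data, $A$ and all coefficients in \eqref{eq:circuit} can be computed in time polynomial in the encoding length of the circuit and of $T$.

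\subsection{Proof of Theorem~\ref{thm:hard}}

We first build a binary counter. Let $T=2^q-1$. For $k=q-1,\dots,0$, in this order, introduce two gates with values $b_k$ and $\bar b_k$. Their respective fields are
\[
t+\half-2^k-\sum\nolimits_{k'>k}2^{k'}(1-\bar b_{k'})\qquad\text{and}\qquad-t-\half+2^k+\sum\nolimits_{k'>k}2^{k'}b_{k'} .
\]
All wires have positive coefficients. Let $\nu\in\{0,\dots,T\}$ and $|t-\nu|\le\frac14$. By induction, $t$ is clear, $b_k$ is the $k$-th binary digit of $\nu$, and $\bar b_k=1-b_k$.

(a) Apply Lemma~\ref{lem:circuit} to the counter, which has $O(q^2)$ wires. For $0\le\nu<T$, the value $b_0$ differs at the times $\nu+\frac14$ and $\nu+\frac34$. Each of these $2^q-1$ disjoint intervals therefore contains a breakpoint.

(b) Take a formula in conjunctive normal form with $q$ variables and $c$ clauses, and identify its literals with the $b_k$ and $\bar b_k$. For each clause, add a gate whose field is the sum of its literals minus $\frac12$. Add an output gate whose field is the sum of the clause gates minus $c-\frac12$. Every integer time in $[0,T]$ is clear, and the output is $1$ exactly when the digits of $t$ satisfy the formula. By Lemma~\ref{lem:circuit}, the price of the first variable of the output pair records this value in every minimizer. This is a polynomial reduction from satisfiability.

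(c) Suppose that there are local codes of dimension $m$, and take $q$ with $2^q>m$. Let $\eta=(\eta_0,\dots,\eta_m)$ lie on the boundary of the cube $[-1,1]^{m+1}$. For $\nu=0,\dots,m$, add a gate with field $2N_\nu-2q+\eta_\nu$, where $N_\nu$ is the sum of the $q$ literals that are true at time $\nu$. This field equals $\eta_\nu$ at time $\nu$, and it is at most $-1$ at the other integer times in $[0,T]$. Add an output gate whose field is the sum of these $m+1$ gates minus $\frac12$. If $\eta_\nu=\pm1$, then the time $\nu$ is clear, and the output at that time is $1$ exactly when $\eta_\nu=1$.

Lemma~\ref{lem:circuit} gives one list of terms, with unit weights and with coefficients that are continuous in $\eta$. The code of the first variable of the output pair is thus a continuous map from the boundary of the cube to $\R^m$. By the Borsuk--Ulam theorem, it takes the same value at some $\eta$ and $-\eta$. Choose $\nu$ with $|\eta_\nu|=1$. At time $\nu$, that variable has a unique optimal price in each of the two energies, and these prices differ. No function $\mathrm{dec}$ can return both. \qed

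\end{document}
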